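\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\VC}{V_{\mathcal{C}}}
\newcommand{\Risk}{\widetilde{R}_n(\phi_n^B)}
\newcommand{\Rout}{\widehat{R}_{CV}^{Out}}
\newcommand{\Rin}{\widehat{R}_{CV}^{In}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of Cornec's cross-validation bound for subagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cornec bounded the probability that cross-validation underestimates the
generalization error of a subagged empirical risk minimizer. His bound is the
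minimum of a Hoeffding-type term and two Vapnik--Chervonenkis-type terms. We
give a short proof from Jensen's inequality, Hoeffding's lemma and Sauer's
lemma. It rests on a deterministic fact: on average, the subsample minimizers
do no better on their test sets than on the whole sample.

The proof replaces the two Vapnik--Chervonenkis-type terms by a single smaller
one. This term does not involve the size of the test set, and it remains valid
when that size is chosen from the data.
\end{abstract}

\section{Introduction and motivation}

A learning algorithm turns a sample $\Dn$ of $n$ independent observations into
a predictor. The predictor is judged by its generalization error
$\widetilde R_n$, which is its expected loss on a new observation. Subagging
\cite{BY02}, a variant of bagging \cite{BRE96}, runs the algorithm on
subsamples and averages the results into a predictor $\phi_n^B$. Each run
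leaves out a proportion $p_n$ of the data, on which it can be tested. The mean
of these test errors is denoted by $\Rout$. \textit{How likely is $\Rout$ to
fall far below the generalization error of $\phi_n^B$?}

\medskip

For empirical risk minimization (ERM), \cite{KR99} compare the leave-one-out
estimate with the training error. \cite{BKL99} show that, for an averaged
predictor, the $k$-fold estimate is at least as accurate as a single hold-out.
\cite{COR10b} treats all symmetric cross-validation procedures for the
unaggregated minimizer. Later work such as \cite{ABPS22} and \cite{NUW25} also
concerns the unaggregated predictor. For subagged ERM over a class of VC
dimension $\VC$, the main theorem of Cornec \cite{COR10a} states that, under
hypotheses $\mathcal H$ recalled below, for all $\eps>0$,
\begin{equation}\label{eq:cornec}
\Pr(\Risk-\Rout\ge\eps)\le
\min\big(B_{ERM}(n,p_n,\eps),V_{ERM}(n,p_n,\eps)\big)<1,
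\end{equation}
with
\begin{itemize}
\item $B_{ERM}=\min\big((2np_n+1)^{4\VC/p_n}e^{-n\eps^2},\
(2n(1-p_n)+1)^{4\VC/(1-p_n)}e^{-n\eps^2/9}\big)$,
\item $V_{ERM}=e^{-2np_n\eps^2}$.
\end{itemize}

The only proof we know is the original one. Its main tool, taken from
\cite{COR10b}, is a concentration inequality for an average of suprema of
empirical processes over overlapping subsamples. The first term of $B_{ERM}$
comes from applying this tool to the test sets. For the second term, $\Rout$ is
bounded below by the minimal empirical risk, and the error is split into three
parts around the best predictor of the class. The tool is then applied to the
training sets, in both directions.

\medskip

Our \textbf{main result} is a direct proof of the stronger inequality
\[
\Pr(\Risk-\Rout\ge\eps)\le
\min\big((4n+1)^{\VC}e^{-9n\eps^2/8},\ e^{-2np_n\eps^2}\big).
\]
Let $\bar\psi$ be the average of the cost functions of the subsample
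predictors, and let $\PP$ and $\PP_n$ be the true and the empirical
distributions. The proof follows the chain
\[
\Risk-\Rout\ \le\ \PP\bar\psi-\Rout\ \le\ (\PP-\PP_n)\bar\psi .
\]
The middle term is an average of hold-out deviations. The last term is an
ordinary deviation on the full sample. This simplifies the argument in two
ways.
\begin{itemize}
\item No supremum is taken over a subsample, so the concentration inequality
for averaged suprema is not needed.
\item The three-part splitting disappears. A single one-sided VC inequality,
proved below in a few lines, gives both terms of $B_{ERM}$.
\end{itemize}

The step we contribute is the inequality $\Rout\ge\PP_n\bar\psi$. It sharpens
the known fact that cross-validation dominates the minimal empirical risk
(\cite{KR99} for leave-one-out, \cite{COR10b} in general). The closest earlier
argument is in \cite{COR10b}, where that fact reduces the unaggregated problem
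to a full-sample deviation. The sharper form makes the same reduction work for
subagging. The two probabilistic steps are classical. The hold-out step is that
of \cite{BKL99} and \cite{COR10b}, and goes back to \cite{HOE63}. The VC
inequality \cite{VC71} is proved with an enlarged ghost sample, as in
\cite{DEV82}, arranged in rows, as in \cite{CAT04}.

\medskip

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4
gives a consequence for the choice of $p_n$. The appendices, which the proof
does not use, discuss the hypotheses and algorithms other than ERM.

\section{Main notations}

The learning set $\Dn=(Z_i)_{1\le i\le n}$ consists of independent pairs
$Z_i=(X_i,Y_i)$ with law $\PP$. For a nonempty $I\subset\{1,\dots,n\}$, put
$\PP_I:=|I|^{-1}\sum_{i\in I}\delta_{Z_i}$, and write $\PP_n$ when $I$ is the
full index set. We write $\mu f$ for $\int f\,d\mu$. If $f$ depends on the
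data, the data are held fixed in this integral. Algorithms and losses are
measurable, and predictions lie in a convex subset of a Euclidean space.

A cross-validation procedure is a random subset $S$ of $\{1,\dots,n\}$,
independent of $\Dn$, called the training set. Its indicator is the vector
$V_n^{tr}$ of \cite{COR10a}. The complement $T$ of $S$ is the test set. The
symbol $\E_S$ denotes the finite weighted average over $S$, the data being
fixed. The predictor trained on $(Z_i)_{i\in S}$ is $\phi_S$.

As in \cite{COR10a}, there is a loss $L(y,u)$ and a cost
$\ell(y,u)=C(h(y,u))$ which dominates it. The two may be equal. We set
\[
\psi_S(x,y):=\ell(y,\phi_S(x)),\qquad \bar\psi:=\E_S\psi_S .
\]

\begin{definition}[Subagged regressor]
The subagged regressor is $\phi_n^B:=\E_S\phi_S$. Its generalization error is
$\Risk:=\int L(y,\phi_n^B(x))\,d\PP(x,y)$.
\end{definition}

\begin{definition}[Cross-validation estimates]
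$\Rout:=\E_S\PP_T\psi_S$ and $\Rin:=\E_S\PP_S\psi_S$.
\end{definition}

\begin{example}
Taking $T$ uniform among the blocks of a partition into $k$ equal parts gives
$k$-fold cross-validation. Taking $T$ uniform among all sets of size $\upsilon$
gives leave-$\upsilon$-out cross-validation.
\end{example}

\section{Results for the cross-validated subagged regressor}

\subsection{Notations and definitions}

For a class $\mathcal C$ of predictors, let $\mathcal F$ be the class of the
functions $(x,y)\mapsto\ell(y,\phi(x))$ with $\phi\in\mathcal C$, and let
\[
\mathcal A:=\big\{\{f>t\}: f\in\mathcal F,\ t\in[0,1]\big\}.
\]
The VC dimension $\VC$ is the largest size of a finite set all of whose subsets
are traces of members of $\mathcal A$. We use two classical facts.

\begin{itemize}
\item \textit{Sauer's lemma} (\cite{SAU72}, or \cite[Chapter 13]{DGL96}). The
class $\mathcal A$ has at most $(N+1)^{\VC}$ traces on any $N$ points.
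\item \textit{Hoeffding's lemma} \cite{HOE63}. If $M$ is the mean of $m$
independent $[0,1]$-valued variables, then
$\E e^{s(\E M-M)}\le e^{s^2/(8m)}$ for all $s>0$.
\end{itemize}

Exponential moments will be turned into tail bounds as follows. If a bounded
variable $U$ satisfies $\E e^{sU}\le Ke^{s^2/(8m)}$ for all $s>0$, then the
inequalities of Markov and Jensen, with $s=4m\eps$, give
\begin{equation}\label{eq:chernoff}
\Pr\big(\E[U\mid\Dn]\ge\eps\big)\le e^{-s\eps}\,\E e^{sU}\le Ke^{-2m\eps^2}.
\end{equation}

\subsection{Results}

The \textbf{hypotheses $\mathcal H$} are the following.
\begin{enumerate}
\item The test set has a fixed size $np_n$, with $0<p_n<1$. The procedure is
symmetric: $\Pr(i\in T)$ does not depend on $i$, and hence equals $p_n$.
\item We have $0\le L\le\ell$, the cost $\ell$ is convex in its second
variable, and the trained predictors satisfy $\psi_S\le1$.
\item The algorithm takes its values in a class $\mathcal C$ with
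$\VC<\infty$.
\end{enumerate}

\begin{remark}\label{rem:reading}
These are the hypotheses in the form used by the proofs of \cite{COR10a}. That
paper first defines $\Rout$ and $\VC$ through $L$, but its proofs use both with
$\ell=C\circ h$. They also use the convexity of $C\circ h$, which holds for
convex $C$ when $h$ is affine in the prediction, or when $h$ is convex in the
prediction and $C$ is nondecreasing. Section~\ref{app:reading} shows that
\eqref{eq:cornec} is false without any one of these three conventions. We do
not need the further assumption that the algorithm ignores the order of the
observations.
\end{remark}

\begin{theorem}[Symmetric cross-validation for ERM]\label{thm:main}
Assume $\mathcal H$, and assume that the algorithm minimizes the empirical
cost, so that $\PP_S\psi_S=\min_{f\in\mathcal F}\PP_Sf$ for each training set
$S$. Then, for all $\eps>0$,
\[
\Pr(\Risk-\Rout\ge\eps)\le\min\big(B(n,\eps),V(n,p_n,\eps)\big)<1,
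\]
with
\begin{itemize}
\item $B(n,\eps)=(4n+1)^{\VC}\exp(-9n\eps^2/8)$,
\item $V(n,p_n,\eps)=\exp(-2np_n\eps^2)$.
\end{itemize}
Moreover $B\le B_{ERM}$ and $V=V_{ERM}$, so \eqref{eq:cornec} holds.
\end{theorem}

We begin with the deterministic step.

\begin{lemma}\label{lem:det}
Under the assumptions of Theorem~\ref{thm:main}, $\Rout\ge\PP_n\bar\psi$ for
every learning set.
\end{lemma}

\begin{proof}
The function $\psi_S$ minimizes $\PP_Sf$ over $\mathcal F$, and $\bar\psi$ is
an average of members of $\mathcal F$. Hence $\PP_S\psi_S\le\PP_S\bar\psi$. By
symmetry $\E_S\PP_S=\PP_n$, so averaging over $S$ gives
$\Rin\le\PP_n\bar\psi$. Since $\PP_n=(1-p_n)\PP_S+p_n\PP_T$ for every $S$,
\[
\PP_n\bar\psi=\E_S\PP_n\psi_S=(1-p_n)\Rin+p_n\Rout
\le(1-p_n)\PP_n\bar\psi+p_n\Rout .
\]
Rearrange and divide by $p_n$.
\end{proof}

The second lemma is a one-sided VC inequality. The theorem needs only the case
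$g=\bar\psi$, $r=4$.

\begin{lemma}\label{lem:vc}
Let $g$ be a convex combination of $[0,1]$-valued members of $\mathcal F$,
which may depend on $\Dn$ in a jointly measurable way. For every integer
$r\ge2$ and all $\eps>0$,
\[
\Pr\big((\PP-\PP_n)g\ge\eps\big)\le(rn+1)^{\VC}
\exp\big(-2n(1-1/r)^2\eps^2\big).
\]
\end{lemma}

\begin{proof}
Generate the learning set in two stages. First draw an $n\times r$ array
$(Z_{ij})$ of independent variables with law $\PP$. Then, independently, draw
independent uniform indices $J_1,\dots,J_n$ in $\{1,\dots,r\}$, and put
$Z_i:=Z_{iJ_i}$. Let $\QQ$ be the empirical measure of the whole array, and let
$U:=(\QQ-\PP_n)g$.

Given $J$, the $n$ selected entries and the $(r-1)n$ others are all independent
with law $\PP$. Thus $\Dn$ has the required law, and
\[
\E[U\mid\Dn]=\tfrac1r\PP_ng+\big(1-\tfrac1r\big)\PP g-\PP_ng
=\big(1-\tfrac1r\big)(\PP-\PP_n)g .
\]

Now fix the array, so that only $J$ is random. Since
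$f=\int_0^1\mathbf 1_{\{f>t\}}\,dt$ whenever $0\le f\le1$, the function $g$ is
a mixture of indicators of members of $\mathcal A$. Therefore
$U\le M:=\max_A(\QQ-\PP_n)(A)$, where $A$ runs over the traces of $\mathcal A$
on the array. For each such $A$, the variable
$\PP_n(A)=\frac1n\sum_i\mathbf 1_A(Z_{iJ_i})$ is a mean of $n$ independent
indicators, and its expectation is $\QQ(A)$. The lemmas of Sauer and Hoeffding
give, for $s>0$,
\begin{equation}\label{eq:mgf}
\E_Je^{sU}\le\E_Je^{sM}\le\sum_A\E_Je^{s(\QQ-\PP_n)(A)}
\le(rn+1)^{\VC}e^{s^2/(8n)}.
\end{equation}
Integrate over the array and apply \eqref{eq:chernoff} at the level
$(1-1/r)\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By convexity, $L(y,\phi_n^B(x))\le\ell(y,\E_S\phi_S(x))\le\bar\psi(x,y)$.
Together with Lemma~\ref{lem:det}, this gives
\begin{equation}\label{eq:chain}
\Risk-\Rout\ \le\ \PP\bar\psi-\Rout\ \le\ (\PP-\PP_n)\bar\psi .
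\end{equation}

The middle term equals $\E[U\mid\Dn]$ for $U:=(\PP-\PP_T)\psi_S$. Given $S$ and
the training observations, $\psi_S$ is fixed and the $np_n$ test observations
are independent with law $\PP$. By Hoeffding's lemma, \eqref{eq:chernoff}
applies with $K=1$ and $m=np_n$. This gives the bound $V(n,p_n,\eps)$, which is
less than $1$.

Lemma~\ref{lem:vc} with $r=4$, applied to the last term of \eqref{eq:chain},
gives the bound $B(n,\eps)$.

Finally, for $q\in\{p_n,1-p_n\}$, Bernoulli's inequality gives
$(2nq+1)^{4/q}\ge8n+1\ge4n+1$. As $9/8>1>1/9$, both terms of $B_{ERM}$ are at
least $B(n,\eps)$.
\end{proof}

\begin{remark}
The variable $(\PP-\PP_T)\psi_S$ is centered, so \eqref{eq:chain} also gives
$\E(\Risk-\Rout)\le0$. This contains the bound in expectation that accompanies
\eqref{eq:cornec} in \cite{COR10a}.
\end{remark}

\section{Results for the subagged predictor selection}

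The chain \eqref{eq:chain} holds for every learning set and every symmetric
procedure. The size of the test set can therefore be chosen after seeing the
data, with no union bound over the candidates.

\begin{theorem}[Subagging selection]
For each $p\in\{1/n,\dots,(n-1)/n\}$, fix a procedure with test proportion $p$
that satisfies the assumptions of Theorem~\ref{thm:main}, always with the same
class $\mathcal F$. Let $\phi_n^{B,p}$ and $\Rout(p)$ be the corresponding
predictor and estimate. For any measurable choice $p^\star=p^\star(\Dn)$ and
all $\eps>0$,
\[
\Pr\big(\widetilde R_n(\phi_n^{B,p^\star})-\Rout(p^\star)\ge\eps\big)
\le\min\big(B(n,\eps),\ e^4(n^2+1)^{\VC}e^{-2n\eps^2}\big).
\]
\end{theorem}

\begin{proof}
Let $g$ be the function $\bar\psi$ of the selected procedure. By
\eqref{eq:chain}, the difference is at most $(\PP-\PP_n)g\le1$, so we may
assume $\eps\le1$. Apply Lemma~\ref{lem:vc} with $r=4$ and with $r=n$, and use
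$2n(1-1/n)^2\ge2n-4$.
\end{proof}

To sum up, for subagged ERM, the amount by which symmetric cross-validation
underestimates the risk is at most the one-sided uniform deviation on the full
sample. This one fact accounts for both VC-type terms of \eqref{eq:cornec} and
for the selection of $p_n$.

\section{Appendices}

\subsection{The conventions of Remark~\ref{rem:reading} are necessary}
\label{app:reading}

We use a parity rule, a familiar source of counterexamples for leave-one-out
(see \cite{KR99}). Let $X$ be uniform on $\{\pm1,\dots,\pm2n\}$, let $Y=0$, and
let predictions lie in $[0,1]$. Take $\ell(y,u)=u$ and
$L(y,u)=u\mathbf 1_{\{u<1\}}$. Let $\mathcal C$ consist of all
$\{0,1\}$-valued functions and the constant $1/2$. Put $\phi_S(x)=0$ if $x$ is
a training point or if $\sign x=\prod_{i\in S}\sign X_i$, and put $\phi_S(x)=1$
otherwise. This rule has zero training cost and ignores the order of the
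observations. We use leave-one-out, so that $np_n=1$.

Let $\sigma:=\prod_{i\le n}\sign X_i$. The sample points have total mass at
most $1/4$, and away from them $\phi_n^B$ equals
\[
a(x):=\tfrac1n\,\#\{i:\sigma\sign X_i\ne\sign x\}.
\]
We have $a(x)+a(-x)=1$. With probability $1-2^{1-n}$ the signs of the $X_i$ are
not all equal. In that case $0<a<1$, and so $\Risk\ge1/2-1/4=1/4$.

\begin{enumerate}
\item Suppose $\Rout$ is computed with $L$. Then it is always $0$. At
$\eps=1/4$ the left side of \eqref{eq:cornec} tends to $1$, whereas
$V_{ERM}=e^{-1/8}$.
\item Suppose $\Rout$ is computed with $\ell$, but $\VC$ with $L$. The level
sets are then the empty set and the whole space, so $\VC=1$ and $B_{ERM}\to0$
at $\eps=1/4$. But $\Rout=0$ whenever $\sigma=1$, so the left side of
\eqref{eq:cornec} is at least $1/2-2^{1-n}$.
\item Suppose only that $C$ and $h$ are separately convex. Keep the same rule,
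and take $h(y,u)=u^2-u$, $C(t)=|t|$ and $L=\ell=u(1-u)$. Then $\Rout=0$, while
$\Risk\ge\frac34a(1)a(-1)$, which tends to $3/16$ in probability. This
contradicts the bound $V_{ERM}=e^{-1/32}$ at $\eps=1/8$.
\end{enumerate}

\subsection{Algorithms other than ERM}

In a separate statement, \cite{COR10a} gives $V_{ERM}$ and the first term of
$B_{ERM}$ under $\mathcal H$ alone. Our proof of the bound $V$ did not use ERM.
For completeness, we recover the other bound from the array of
Lemma~\ref{lem:vc} and the following inequality, whose use for concentration is
standard (see \cite{PRW15}).

\begin{theorem}[Finner \cite{FIN92}]
Let $J_1,\dots,J_n$ be independent. For each $T$ in a family of subsets of
$\{1,\dots,n\}$, let $F_T\ge0$ be a function of $(J_i)_{i\in T}$ and let
$\alpha_T>0$. If $\sum_{T\ni i}\alpha_T=1$ for every $i$, then
$\E\prod_TF_T^{\alpha_T}\le\prod_T(\E F_T)^{\alpha_T}$.
\end{theorem}

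Take $r=4$, let $\QQ_T$ be the empirical measure of the rows indexed by $T$,
and put $U:=\E_S(\QQ_T-\PP_T)\psi_S$. As in Lemma~\ref{lem:vc},
$\E[U\mid\Dn]=\frac34(\PP\bar\psi-\Rout)$.

Fix the array, and let $w_T$ be the probability of the test set $T$. Then
$U\le\sum_Tw_TM_T$, where $M_T:=\max_{A\in\mathcal A}(\QQ_T-\PP_T)(A)$ depends
only on $(J_i)_{i\in T}$. By symmetry, the weights $\alpha_T=w_T/p_n$ satisfy
Finner's condition. Using \eqref{eq:mgf} for the $np_n$ rows of $T$, we get
\[
\E_Je^{sU}\le\prod_T\big(\E_Je^{sp_nM_T}\big)^{w_T/p_n}
\le(4np_n+1)^{\VC/p_n}e^{s^2/(8n)}.
\]
Now \eqref{eq:chernoff} and the first inequality of \eqref{eq:chain} give,
under $\mathcal H$ alone,
\[
\Pr(\Risk-\Rout\ge\eps)\le(4np_n+1)^{\VC/p_n}e^{-9n\eps^2/8}
\le(2np_n+1)^{4\VC/p_n}e^{-n\eps^2}.
\]

\end{document}
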